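\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,stmaryrd}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\Null}{Null}
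\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A sharp log-squared law for the forward terms]{Routing the Forward Terms of Averaged Frugal Splittings: A Sharp Log-Squared Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaged frugal splitting methods with minimal lifting for $n$ maximal monotone and $m$ cocoercive operators are governed by a matrix inequality, which the forward terms enter through a matrix $W$. \AA kerman, Chenchene, Giselsson and Naldi proposed to minimize $\|W\|_2$ and left open how best to split the forward operator. Suppose that the inverse cocoercivity constants of the pieces may be chosen freely with a fixed sum $\bar\beta$. We prove that the minimum is $(\pi^2/2+o(1))\,\bar\beta/(n\log^2 r)$ as $r=\min\{m,n-1\}\to\infty$, and that it decreases in $m$ exactly until $m=n-1$. Among averaged methods whose resolvents are coupled by nonnegative weights, the supremum of the harmonic mean of the step sizes is $(4/\pi^2+o(1))\,n\log^2 r/\bar\beta$. This mean stays below $2n/\bar\beta$ when each forward term links only two resolvents. For prescribed constants and a free evaluation order, we determine both optima up to an absolute factor. The step size bounds hold in every dimension at least two: we show that the matrix inequality is necessary already in the plane, although not on the line.
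\end{abstract}
\maketitle

\section{Introduction}

A splitting algorithm solves a structured problem by accessing its components one at a time. We consider the inclusion
\begin{equation}\label{eq:inclusion}
\text{Find } x\in\cH \text{ such that}\quad 0\in\sum_{i=1}^n A_i(x)+\sum_{j=1}^m C_j(x)
\end{equation}
in a real Hilbert space $\cH$, with $n\ge2$ maximal monotone operators $A_i$ and $m\ge1$ operators $C_j$ that are $\frac1{\beta_j}$-cocoercive, $\beta_j>0$. We write $\bar\beta:=\beta_1+\dots+\beta_m$. For $n=2$, the standard tool is the Davis--Yin method \cite{dy17}. With suitable relaxation it converges for step sizes $\gamma<4/\bar\beta$ \cite{at22,bcln22}. It evaluates all the $C_j$ at one point, so it cannot profit from their being given separately.

For larger $n$, a fixed-point method that is \emph{frugal}, i.e., uses each resolvent and each $C_j$ once per iteration, must store at least $n-1$ vectors \cite{ryu20,mt23,mbg24}. Methods attaining this bound have \emph{minimal lifting}. Examples are the sequential and parallel Davis--Yin methods \cite{bcln22}, the ring method \cite{amtt23}, and the graph-based family \cite{acl24}, which builds on \cite{bcn24}. In these examples each $C_j$ reads the output of one resolvent and is passed to one later resolvent.

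\AA kerman, Chenchene, Giselsson and Naldi \cite{acgn25} characterized all averaged frugal methods with minimal lifting, provided that $\dim\cH\ge 2n+m-1$. Their class is larger. A matrix $K$ lets each $C_j$ read an affine combination of earlier outputs, and a matrix $H$ spreads its value over later resolvents. This routing affects the convergence condition only through
\begin{equation}\label{eq:W}
W:=\tfrac12(H-K^T)\diag(\beta)(H^T-K).
\end{equation}
They recommend minimizing $\|W\|_2$ \cite[Heuristic 6.3]{acgn25} and report large gains from doing so. They leave open how the forward operator should be split, noting that their experiments favor $m\simeq n$ \cite[Section 6.1.5]{acgn25}. Related frameworks appear in \cite{dtt25,adt26,xz26}, and \cite{bb24} designs resolvent splittings by semidefinite programming. We know of no earlier answer to the following question:
\smallskip
\begin{center}
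\emph{How much can splitting and routing the forward operator reduce $\|W\|_2$\\ and enlarge the step sizes?}
\end{center}
\smallskip

For fixed $\bar\beta$, the answer for $\|W\|_2$ is a squared logarithm. Let $r:=\min\{m,n-1\}\ge3$. We prove that
\begin{equation}\label{eq:main}
\frac{\pi^2\bar\beta}{2(n-1)(\log r+4)^2}\;\le\;\inf\|W\|_2\;\le\;\frac{\pi^2\bar\beta}{2(n-1)(\log r-1)^2},
\end{equation}
where the infimum is over all admissible $H,K$ and all $\beta_1,\dots,\beta_m$ with sum $\bar\beta$.

The same law governs the step sizes of averaged \emph{graph-based} methods in dimension at least two. By this we mean methods in which resolvent outputs enter later resolvents directly with nonnegative weights, as in all the examples above. The harmonic mean of their step sizes can reach $(4/\pi^2+o(1))\,n\log^2r/\bar\beta$ as $r\to\infty$, and no choice of graph, split or routing does better. In the examples above it is less than $2n/\bar\beta$. For $m=n-1$ and a suitable split, Algorithm~\ref{alg:cheb} attains both asymptotic constants with explicit convex combinations. The sign condition is needed for the step size bound (Remark~\ref{rem:signs}), but not for \eqref{eq:main}.

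The logarithm appears because the design problem is a zero-sum version of the extremal problem in the Rademacher--Menshov theorem on orthogonal series \cite{ks89}, see Remark~\ref{rem:RM}. Our analytic tools come from that subject. Hilbert-type matrices are the classical extremal examples \cite{kp70,ks89}, and the constant $1/\pi$ for triangular truncation is found in \cite{acn92,mathias93}. Our lower bound uses the square-root factorization of the summation matrix \cite{bennett77,fhu23}. What we add is the reduction, and matching bounds under the constraints that a splitting method imposes.

\begin{algorithm}[t]
\caption{Complete-graph splitting with Chebyshev routing, for $m=n-1$.}\label{alg:cheb}
\textbf{Let:} $\xi_i:=\cos\frac{(2i-1)\pi}{2n}$ for $i\in\iv1n$, and, for $p\in\iv1{n-1}$,
\[
\eta_p:=\cos\frac{p\pi}{n},\qquad \rho_p:=\sum_{i>p}\frac1{\eta_p-\xi_i},\qquad d_p:=\frac{\rho_p}{n}\sin\frac{p\pi}{n}
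\]
\textbf{Set:} $\omega:=\max_p\beta_p/(2d_p^2)$\\
\textbf{Pick:} $0<\gamma<\frac{2n}{(n-1)\omega}$ and $0<\lambda<\frac{2n}{n-1}-\gamma\omega$\\
\textbf{Input:} $\bw^0\in\cH^n$ with $w_1^0+\dots+w_n^0=0$\\
\For{$k=0,1,2,\dots$}{
\For{$i=1,\dots,n$}{
$\displaystyle x_i^{k+1}=J_{\gamma A_i}\Big(w_i^k+\frac2{n-1}\sum_{h<i}x_h^{k+1}-\gamma\sum_{p<i}\frac{u_p^{k+1}}{\rho_p(\eta_p-\xi_i)}\Big)$\\
$\displaystyle u_i^{k+1}=C_i\Big(\sum_{h\le i}\frac{x_h^{k+1}}{\rho_i(\xi_h-\eta_i)}\Big)$ \quad if $i<n$
}
$w_i^{k+1}=w_i^k-\lambda\big(x_i^{k+1}-\frac1n\sum_{h=1}^nx_h^{k+1}\big)$ \quad for $i\in\iv1n$
}
\end{algorithm}

\subsection{Organization of the paper}
Section~\ref{sec:model} recalls the class of methods and settles the role of the dimension. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the matching constructions. Section~\ref{sec:alg} analyzes Algorithm~\ref{alg:cheb} and compares it with known schemes. Two trigonometric computations are deferred to the appendix.

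\subsection{Contributions}
Our results are the following.
\begin{itemize}[leftmargin=1cm]
\item For freely chosen $\beta_j$ with a fixed sum, we find the least $\|W\|_2$ and the largest harmonic mean step size of averaged graph-based methods, with sharp leading constants as $r\to\infty$, cf.\ Theorem~\ref{thm:free}.
\item In the same setting, $n-1$ is the least number of pieces that minimizes $\|W\|_2$. Every minimizing $W$ is a multiple of the Laplacian of the complete graph, cf.\ Proposition~\ref{prop:exact}.
\item For prescribed $\beta_j$ and a free order of evaluation, a closed formula gives both optima up to an absolute factor, cf.\ Theorem~\ref{thm:general}.
\item The hypothesis $\dim\cH\ge2n+m-1$ in the main theorem of \cite{acgn25} can be replaced by $\dim\cH\ge2$, and cannot be removed, cf.\ Theorem~\ref{thm:plane} and Example~\ref{ex:line}.
\end{itemize}

\subsection{Notation}
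We write $\iv ij:=\{i,\dots,j\}$, $t_+:=\max\{t,0\}$, and $\Lambda_q:=\sum_{f=1}^q1/f$ with $\Lambda_0=0$. Logarithms are natural. The resolvent of $A$ is $J_A:=(\mathrm{Id}+A)^{-1}$. The operators $\bA$ and $\bC$ act componentwise, and real matrices act blockwise on powers of $\cH$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $X^\dagger$ is the pseudoinverse.

Let $\one\in\R^n$ be the vector of ones and $\Pi:=I-\frac1n\one\one^T$. For $p\in\iv0n$, let $s_p$ be the image under $\Pi$ of the indicator vector of $\iv{p+1}n$. Thus $s_0=s_n=0$, and
\[
\langle v,s_p\rangle=\sum_{i>p}v(i)\qquad\text{for all } v\perp\one.
\]

\section{Algorithmic model}\label{sec:model}

By \cite[Theorem 3.6]{acgn25}, the frugal splitting operators with minimal lifting whose fixed points encode the solutions of \eqref{eq:inclusion} are exactly those in the next definition.

\begin{definition}[Frugal splitting]\label{def:frugal}
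A \emph{frugal splitting} is an operator $T:\cH^{n-1}\to\cH^{n-1}$ of the form
\begin{equation}\label{eq:T}
T(\bz)=\bz-V\bx,\qquad \bx=J_{\Gamma\bA}\big(\Gamma L\bx-\Gamma H\bu+\Gamma M\bz\big),\qquad \bu=\bC(K\bx),
\end{equation}
where $\Gamma=\diag(\gamma)\succ0$ and:
\begin{enumerate}[label=(\roman*)]
\item $M^T,V\in\R^{(n-1)\times n}$ satisfy $\Null(M^T)=\Null(V)=\Ran(\one)$;
\item $L\in\R^{n\times n}$ is strictly lower triangular and $\sum_{h<i}L_{ih}=\sum_i\gamma_i^{-1}$;
\item the columns of $H,K^T\in\R^{n\times m}$ sum to one, and each $j$ has a \emph{cut} $p_j\in\iv1{n-1}$ such that $H_{ij}=0$ for $i\le p_j$ and $K_{ji}=0$ for $i>p_j$.
\end{enumerate}
It is \emph{graph-based} if all entries of $L$ are nonnegative. It is \emph{$\theta$-averaged on $\cH$}, with $\theta\in(0,1)$, if $T$ is $\theta$-averaged in the product norm for all maximal monotone $A_i$ and all $\frac1{\beta_j}$-cocoercive $C_j$ on $\cH$.
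\end{definition}

\subsection{Causality and routings}
Item (iii) says that $C_j$ is evaluated between resolvents $p_j$ and $p_j+1$. After relabeling the $C_j$ so that the cuts are nondecreasing, it is the causality condition of \cite[Definition A.3]{acgn25}. The $j$th columns of $H$ and $K^T$ have disjoint supports, so they are determined by $p_j$ and their difference $g_j$.

\begin{definition}[Routing]
A \emph{route} is a pair $(p,g)\in\iv1{n-1}\times\R^n$ with $g\perp\one$ and $\langle g,s_p\rangle=1$. A \emph{routing} assigns a route $(p_j,g_j)$ to each $j\in\iv1m$.
\end{definition}

Routings describe exactly the pairs $H,K$ in item (iii), and \eqref{eq:W} becomes $W=\frac12\sum_j\beta_jg_jg_j^T$. We will repeatedly use the following way of producing routes. If $v\perp\one$ and $d:=\langle v,s_p\rangle\ne0$, then
\begin{equation}\label{eq:route}
(p,v/d)\ \text{is a route, and a term with constant } \beta_j \text{ on it adds }\ \frac{\beta_j}{2d^2}\,vv^T\ \text{ to } W.
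\end{equation}

\subsection{Averagedness and the dimension}
Set $S:=2\Gamma^{-1}-L-L^T$. For $\dim\cH\ge2n+m-1$, the next statement is \cite[Theorem 4.13]{acgn25}, proved there by semidefinite duality. We use planar test problems instead, as Ryu \cite{ryu20} did for $n=2$ and $m=0$. Ours involve only normal cones of lines and gradients of convex quadratics.

\begin{theorem}\label{thm:plane}
Let $\dim\cH\ge2$. A frugal splitting is $\theta$-averaged on $\cH$ if and only if, after multiplying the variable $\bz$ by a positive scalar,
\begin{equation}\label{eq:LMI}
V=\theta M^T\qquad\text{and}\qquad S\succeq MM^T+W.
\end{equation}
\end{theorem}

\begin{proof}
The map $T$ is $\theta$-averaged if and only if $T_1(\bz):=\bz-\theta^{-1}V\bx$ is nonexpansive. By \cite[Lemma 4.1]{acgn25}, nonexpansiveness for all instances forces $V$ to be a positive multiple of $M^T$. That lemma tests only the zero operator and the normal cone of $\{0\}$, so it holds in every nonzero space. After rescaling $\bz$, we may therefore assume $V=\theta M^T$.

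An evaluation of \eqref{eq:T} produces the unique $\bx,\ba,\bu$ with
\begin{equation}\label{eq:eval}
M\bz=(\Gamma^{-1}-L)\bx+\ba+H\bu,\qquad \ba\in\bA(\bx),\qquad \bu=\bC(K\bx).
\end{equation}
Let $Q:=S-MM^T$, and let $\Delta$ denote differences between two evaluations. Expanding the square and inserting \eqref{eq:eval} gives
\begin{equation}\label{eq:identity}
\|\Delta T_1\|^2-\|\Delta\bz\|^2=-\langle\Delta\bx,Q\Delta\bx\rangle-2\langle\Delta\ba,\Delta\bx\rangle-2\langle\Delta\bu,H^T\Delta\bx\rangle.
\end{equation}

\emph{Sufficiency} (cf.\ \cite[Lemma 4.8]{acgn25}): By cocoercivity,
\[
\langle\Delta u_j,(H^T\Delta\bx)_j\rangle\ge\beta_j^{-1}\|\Delta u_j\|^2+\langle\Delta u_j,g_j^T\Delta\bx\rangle\ge-\tfrac14\beta_j\|g_j^T\Delta\bx\|^2.
\]
As $\bA$ is monotone, \eqref{eq:identity} is at most $-\langle\Delta\bx,(Q-W)\Delta\bx\rangle\le0$.

\emph{Necessity:} We have $\one^TQ\one=0=\one^TW\one$, so it suffices to prove $v^TQv\ge v^TWv$ for nonconstant $v\in\R^n$. Fix orthonormal $e,e'\in\cH$ and $\varepsilon>0$, and set
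\[
x_i:=e+\varepsilon v(i)e',\qquad t_j:=\frac{(Kv)_j+(H^Tv)_j}{2},\qquad \nu_j:=\frac{e'-\varepsilon t_je}{\sqrt{1+\varepsilon^2t_j^2}}.
\]
Let $A_i$ be the normal cone of the line $\R x_i$, let $C_j:=\beta_j\langle\cdot,\nu_j\rangle\nu_j$, and put $\bu:=\bC(K\bx)$. These operators are admissible, and $T_1(0)=0$.

Two of the $x_i$ are not parallel, so the subspaces $x_i^\perp$ together span $\cH$. Hence we can choose $a_i\perp x_i$ such that the components of $(\Gamma^{-1}-L)\bx+\ba+H\bu$ sum to zero. Since $\Ran(M)=\one^\perp$, some $\bz$ then satisfies \eqref{eq:eval}. Moreover,
\[
\langle(H^T\bx)_j,\nu_j\rangle=-\langle(K\bx)_j,\nu_j\rangle=\frac{\varepsilon\, g_j^Tv}{2\sqrt{1+\varepsilon^2t_j^2}}.
\]
Applying \eqref{eq:identity} to $\bz$ and $0$, we get
\[
0\ge\|T_1(\bz)\|^2-\|\bz\|^2=-\varepsilon^2\Big(v^TQv-\frac12\sum_{j=1}^m\frac{\beta_j(g_j^Tv)^2}{1+\varepsilon^2t_j^2}\Big).
\]
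Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ concludes the proof.
\end{proof}

\begin{example}[The theorem fails on the line]\label{ex:line}
Take $n=3$, $m=2$ and $\beta=(2,2)$, and let $C_j$ read $x_j$ and enter resolvent $j+1$. For $y\in\R^3$ put $s:=y_2-y_1$ and $t:=y_3-y_2$, so that $y^TWy=s^2+t^2$. Define the symmetric matrix $Q$ by
\[
y^TQy=\tfrac43(s^2-st+t^2)=s^2+\tfrac13(s-2t)^2=t^2+\tfrac13(t-2s)^2.
\]
Pick any admissible $M$, set $V=\theta M^T$, and read off $\Gamma$ and $L$ from $S:=MM^T+Q$. Then \eqref{eq:LMI} fails at $s=t=1$.

Now let $\cH=\R$ and $y=\Delta\bx$. We have $\Delta u_j=\tau_jy_j$ with $\tau_j\in[0,2]$, so \eqref{eq:identity} is at most
\[
-y^TQy+4(-y_1y_2)_++4(-y_2y_3)_+.
\]
The last two terms are bounded by $s^2$ and $t^2$, respectively. If at most one is nonzero, the sum is nonpositive because $y^TQy\ge\max\{s^2,t^2\}$. If both are nonzero, then $st<0$ and $y^TQy\ge s^2+t^2$. Thus the method is $\theta$-averaged on $\R$.
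\end{example}

From now on $\dim\cH\ge2$, and \emph{averaged} means $\theta$-averaged for some $\theta$.

\subsection{The design problems}

\begin{definition}
Let $\omega_n(\beta)$ be the infimum of $\|W\|_2$ over all routings. Let $\sigma_n(\beta)$ be the infimum of $\sum_i\gamma_i^{-1}$ over all averaged graph-based frugal splittings. Denote by $\omega_{n,m}$ and $\sigma_{n,m}$ their infima over all positive $\beta\in\R^m$ with $\bar\beta=1$.
\end{definition}

Both quantities are positively homogeneous in $\beta$, and $n/\sigma_n(\beta)$ is the supremum of the harmonic mean of the step sizes. A term can be halved without changing $W$, by giving both halves its route. Hence designs with fewer than $m$ terms may be used to bound $\omega_{n,m}$ from above. Heuristic 6.3 of \cite{acgn25} minimizes $\|W\|_2$ with the cuts fixed, and $\omega_n(\beta)$ is its value for the best cuts.

\begin{lemma}\label{lem:compare}
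We have $\sigma_n(\beta)\le\frac{n-1}2\,\omega_n(\beta)$.
\end{lemma}

\begin{proof}
Given a routing and $c>\|W\|_2$, choose
\begin{equation}\label{eq:complete}
\gamma_i=\frac{2n}{(n-1)c},\qquad L_{ih}=\frac cn\ \ (h<i),\qquad MM^T=(c-\|W\|_2)\Pi,\qquad V=\theta M^T.
\end{equation}
Then $\sum_{h<i}L_{ih}=\sum_i\gamma_i^{-1}=\frac{n-1}2c$ and $S=c\Pi$. Since $W\preceq\|W\|_2\Pi$, condition \eqref{eq:LMI} holds.
\end{proof}

It is therefore enough to bound $\sigma_n$ from below and $\omega_n$ from above.

\begin{remark}
Any division of $\bar\beta$ can be realized by writing a $\frac1{\bar\beta}$-cocoercive operator $C$ as the sum of $C_j=(\beta_j/\bar\beta)C$, at the price of $m$ evaluations of $C$. When a sum over data is cut into batches and each batch is given its best constant, $\bar\beta$ may grow with the number of batches. Theorem~\ref{thm:general} is the result that applies in that situation.
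\end{remark}

\section{A lower bound for all averaged methods}\label{sec:lower}

We test \eqref{eq:LMI} against $n$ points that are close to each other, but well separated across every cut. Let $\alpha_k:=4^{-k}\binom{2k}k$ be the Taylor coefficients of $(1-t)^{-1/2}$, and put $G_r:=\sum_{k=0}^{r-1}\alpha_k^2$. Squaring the series shows that
\begin{equation}\label{eq:conv}
\sum_{l=0}^k\alpha_l\alpha_{k-l}=1\qquad\text{for all }k\ge0.
\end{equation}
Wallis' inequality $\alpha_k^2\le1/(\pi k)$ and the bound $\Lambda_{r-1}\le\log(2r-1)$ give $G_r\le1+\frac1\pi\log(2r-1)$. As $2r-1\le\min\{2r,r^2\}$, it follows that
\begin{equation}\label{eq:G}
G_r\le\frac{\log r+4}{\pi}\qquad\text{and}\qquad G_r\le1+\log r.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\dim\cH\ge2$, let $J\subset\iv1m$ be nonempty, and put $r:=\min\{|J|,n-1\}$. Every averaged frugal splitting satisfies
\begin{equation}\label{eq:lower}
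\sum_{h<i}(L_{ih})_+\ \ge\ \frac1{4G_r^2}\sum_{j\in J}\beta_j.
\end{equation}
If the method is graph-based, the left-hand side equals $\sum_i\gamma_i^{-1}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:plane}, $S\succeq W\succeq0$. Together with $\one^TS\one=0$, this gives $S\one=0$. Consequently, the Gram matrix $Y$ of any vectors $y_1,\dots,y_n$ satisfies
\begin{equation}\label{eq:test}
\frac12\sum_{j=1}^m\beta_j\Big\|\sum_{i=1}^ng_j(i)y_i\Big\|^2=\Tr(WY)\le\Tr(SY)=\sum_{h<i}L_{ih}\|y_i-y_h\|^2.
\end{equation}
Let $q_1<\dots<q_{r'}$ be the distinct cuts of the terms in $J$, so that $r'\le r$. Let $k(i)$ be the number of these cuts that are smaller than $i$. With the standard basis $e_t$ of $\R^{r'}$, define
\[
y_i:=\sum_{t=1}^{k(i)}\alpha_{k(i)-t}\,e_t\quad(i\in\iv1n),\qquad
\psi_l:=\sum_{t=l}^{r'}\alpha_{t-l}\,e_t\quad(l\in\iv1{r'}).
\]
All these vectors have nonnegative entries and squared norm at most $G_r$. In particular, $\|y_i-y_h\|^2\le2G_r$.

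By \eqref{eq:conv}, $\langle y_i,\psi_l\rangle$ equals $1$ if $i>q_l$ and $0$ otherwise. So, for $j\in J$ with $p_j=q_l$,
\[
1=\sum_{i>p_j}g_j(i)=\Big\langle\sum_ig_j(i)y_i,\psi_l\Big\rangle\le\sqrt{G_r}\,\Big\|\sum_ig_j(i)y_i\Big\|.
\]
Thus the left-hand side of \eqref{eq:test} is at least $\sum_{j\in J}\beta_j/(2G_r)$, while the right-hand side is at most $2G_r\sum_{h<i}(L_{ih})_+$. This proves \eqref{eq:lower}. The last claim follows from Definition~\ref{def:frugal}(ii).
\end{proof}

\begin{remark}[Signed couplings]\label{rem:signs}
Without the sign condition on $L$, the step sizes obey a different and elementary law. Every route has $\|g\|^2\ge\|g\|_1^2/n\ge4/n$, so taking traces in \eqref{eq:LMI} gives $\sum_i\gamma_i^{-1}>\bar\beta/n$. For even $n$ this is sharp. Use for every term the route with cut $n/2$ and entries $\pm2/n$, take $MM^T=\varepsilon\Pi$ and $S=W+\varepsilon\Pi$, and let $\varepsilon\to0$. The step sizes then tend to $n^2/\bar\beta$. Theorem~\ref{thm:lower} shows that a harmonic mean much larger than $n\log^2n/\bar\beta$ is possible only when the positive and negative entries of $L$ nearly cancel in total.
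\end{remark}

\section{Matching constructions}\label{sec:upper}

In view of \eqref{eq:route}, we look for vectors $v_l\perp\one$ with $\sum_lv_lv_l^T\preceq\Pi$ and large partial sums. The vectors
\[
c_f(i):=-\sqrt{\frac2n}\,\cos\frac{(2i-1)f\pi}{2n},\qquad f\in\iv1{n-1},
\]
form an orthonormal basis of $\one^\perp$. For $0\le q'<q\le n-1$, set
\begin{equation}\label{eq:v}
\Pi_{q',q}:=\sum_{f=q'+1}^qc_fc_f^T,\qquad
v_l:=\sqrt{\frac2{q+1}}\sum_{f=q'+1}^q\sin\Big(\frac{fl\pi}{q+1}\Big)c_f,\quad l\in\iv1q.
\end{equation}
The following estimate is proved in the appendix.

\begin{lemma}\label{lem:band}
Suppose that $\kappa:=\Lambda_q-\Lambda_{q'}-\pi^2/8>0$, and let $d_l:=\max_{p\in\iv0n}\langle v_l,s_p\rangle\ge0$. Then
\[
\sum_{l=1}^qv_lv_l^T=\Pi_{q',q}\qquad\text{and}\qquad\sum_{l=1}^qd_l^2\ge\frac{n\kappa^2}{\pi^2}.
\]
\end{lemma}

For $q'=0$, the bound $\Lambda_q\ge\log q+\frac12$ gives $\kappa\ge\log q-1$, which is positive when $q\ge3$.

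\subsection{The case of freely chosen constants}

\begin{theorem}\label{thm:free}
If $r:=\min\{m,n-1\}\ge3$, then
\[
\frac{\pi^2}{4(\log r+4)^2}\ \le\ \sigma_{n,m}\ \le\ \frac{n-1}2\,\omega_{n,m}\ \le\ \frac{\pi^2}{4(\log r-1)^2}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:lower} and \eqref{eq:G}, and the second from Lemma~\ref{lem:compare}. For the third, apply Lemma~\ref{lem:band} with $q'=0$ and $q=r$, and put $D:=\sum_ld_l^2$. For each $l$ with $d_l>0$, introduce a term with constant $d_l^2/D$ on the route $(p,v_l/d_l)$, where $p$ attains the maximum defining $d_l$. There are at most $m$ terms, and their constants sum to one. By \eqref{eq:route}, $W\preceq\Pi_{0,r}/(2D)$. Hence $\|W\|_2\le\pi^2/(2n(\log r-1)^2)$.
\end{proof}

This proves \eqref{eq:main}. It also shows that, for the harmonic mean of the step sizes, the complete graph is asymptotically optimal among all weighted graphs.

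\begin{remark}\label{rem:RM}
Rescale $\beta$ so that $\|W\|_2=1$, and put $v_j=\sqrt{\beta_j/2}\,g_j$. Together with \eqref{eq:route}, this substitution gives
\[
\frac1{2\omega_{n,m}}=\max\Big\{\sum_{j=1}^m\max_p\Big|\sum_{i\le p}v_j(i)\Big|^2\ :\ v_j\perp\one,\ \sum_{j=1}^mv_jv_j^T\preceq I\Big\}.
\]
Regard $j\mapsto v_j(i)$ as the $i$th function of a Bessel system on $m$ points. The objective is then the squared norm of its maximal partial sum, which is the quantity bounded by the Rademacher--Menshov inequality.
\end{remark}

We next determine the best number of pieces exactly, and reduce the best split to a concave program. For $\mu$ in the unit simplex of $\R^{n-1}$, let
\[
X(\mu):=\sum_{p=1}^{n-1}\mu_ps_ps_p^T,\qquad \varphi_n:=\max_\mu\Tr\big(X(\mu)^{1/2}\big).
\]
The polar factor in the proof is the square-root measurement of quantum detection theory \cite{ef01}.

\begin{proposition}\label{prop:exact}
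For every $n\ge2$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\omega_{n,m+1}<\omega_{n,m}$ for $m<n-1$, and $\omega_{n,m}=1/(2\varphi_n^2)$ for $m\ge n-1$.
\item If $\mu$ attains $\varphi_n$, then all $\mu_p$ are positive. The value $1/(2\varphi_n^2)$ is attained by the constants $\beta_p=\mu_p$ and the routes $\big(p,\varphi_n^{-1}(X(\mu)^\dagger)^{1/2}s_p\big)$.
\item Every design with $\bar\beta=1$ that attains this value has $W=\Pi/(2\varphi_n^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i): Consider any design, and let $\mu_p$ be the fraction of $\bar\beta$ carried by the terms with cut $p$. Apply trace duality to the matrices with columns $\sqrt{\beta_j}\,g_j$ and $\sqrt{\beta_j}\,s_{p_j}$. This gives
\[
\bar\beta=\sum_j\beta_j\langle g_j,s_{p_j}\rangle\le\sqrt{2\|W\|_2}\,\sqrt{\bar\beta}\,\Tr\big(X(\mu)^{1/2}\big),
\]
and therefore, for any number of terms,
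\begin{equation}\label{eq:duality}
\bar\beta\le2\varphi_n^2\|W\|_2.
\end{equation}
Now let $\mu$ attain $\varphi_n$, and let $N$ have the columns $\sqrt{\mu_p}\,s_p$. Write $N=U(N^TN)^{1/2}$, where the columns $v_p$ of $U$ form an orthonormal basis of $\one^\perp$. The numbers $d_p:=\langle v_p,s_p\rangle$ satisfy $\sum_p\sqrt{\mu_p}\,d_p=\|N\|_*=\varphi_n$. By Cauchy--Schwarz, $\sum_pd_p^2\ge\varphi_n^2$. For each $d_p\ne0$, put a term with constant $2d_p^2$ on the route $(p,v_p/d_p)$. Then $W\preceq\Pi$ and $\bar\beta\ge2\varphi_n^2$. So equality holds in \eqref{eq:duality} with at most $n-1$ terms.

Next let $m<n-1$, and take any design with $m$ terms and $\bar\beta=1$. There is a unit vector $v\perp\one$ with $Wv=0$. Since $v(i)=\langle v,s_{i-1}-s_i\rangle$, some $d=\langle v,s_p\rangle$ satisfies $d^2\ge1/(4n)$. Adding a term with constant $2d^2\|W\|_2$ on the route $(p,v/d)$ leaves $\|W\|_2$ unchanged. Hence $1/\omega_{n,m+1}\ge1/\omega_{n,m}+1/(2n)$.

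Item (ii): By \eqref{eq:duality}, the Cauchy--Schwarz step above is an equality, so $d_p=\varphi_n\sqrt{\mu_p}$. None of these numbers vanishes, because by (i) fewer than $n-1$ terms cannot be optimal. Finally, $v_p=\sqrt{\mu_p}\,(X(\mu)^\dagger)^{1/2}s_p$. Normalizing $\bar\beta$ gives the stated design.

Item (iii): Otherwise $\|W\|_2\Pi-W\succeq\varepsilon vv^T$ for some $\varepsilon>0$ and some unit vector $v\perp\one$. As above, we could add a term without increasing $\|W\|_2$, contradicting \eqref{eq:duality}.
\end{proof}

Item (i) agrees with the choice $m\simeq n$ observed in \cite{acgn25}. The other two heuristics of that paper are $MM^T=n\Pi$ and $S=MM^T+W$. By item (iii), combining them with an optimal design always yields a complete-graph method with equal step sizes.

\subsection{The general case}
When the constants are prescribed, we treat the routes of Lemma~\ref{lem:band} as bins and pack the terms into them.

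\begin{lemma}\label{lem:pack}
Let $q',q,\kappa$ be as in Lemma~\ref{lem:band}, and let $J\subset\iv1m$ be nonempty. The terms in $J$ have routes such that
\[
\frac12\sum_{j\in J}\beta_jg_jg_j^T\preceq\tau\,\Pi_{q',q},\qquad\text{where}\quad
\tau:=\frac{\pi^2}{2n\kappa^2}\Big(\sum_{j\in J}\beta_j+q\max_{j\in J}\beta_j\Big).
\]
\end{lemma}

\begin{proof}
Let $b:=\max_{j\in J}\beta_j$, and give bin $l\in\iv1q$ the capacity $2\tau d_l^2$. The total capacity is at least $\sum_{j\in J}\beta_j+qb$. Insert the numbers $\beta_j$ one at a time. Before each insertion the total free capacity exceeds $qb$, so some bin has room. A bin that is used has $d_l>0$, and we give all its terms the route determined by $v_l$. By \eqref{eq:route}, they contribute at most $\tau v_lv_l^T$. Summing over $l$ proves the claim.
\end{proof}

\begin{remark}[Equal constants]
Let all $\beta_j$ be equal and $r=\min\{m,n-1\}\to\infty$. Apply Lemma~\ref{lem:pack} with $J=\iv1m$, $q'=0$ and $q=\lfloor r/\log r\rfloor$. Then $q\max_j\beta_j=o(\bar\beta)$ and $\kappa\sim\log r$. With Theorem~\ref{thm:free}, this gives $\omega_n(\beta)\sim\pi^2\bar\beta/(2n\log^2r)$. An even split is thus asymptotically optimal.
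\end{remark}

For uneven constants, Theorem~\ref{thm:lower} can be applied to the $k$ largest terms, for any $k$. Up to an absolute factor, there is no other obstruction. To prove this we assign disjoint frequency bands to groups of terms of doubly exponential length, a blocking familiar from Tandori's work on orthogonal series, see \cite{ks89}.

\begin{theorem}\label{thm:general}
Let $n\ge2$ and $\beta_1\ge\dots\ge\beta_m>0$, where the labeling does not restrict the order of evaluation. Put
\[
B:=\max_{k\in\iv1m}\ \frac{\beta_1+\dots+\beta_k}{\big(1+\log\min\{k,n-1\}\big)^2}.
\]
Then
\[
\frac B4\ \le\ \sigma_n(\beta)\ \le\ \frac{n-1}2\,\omega_n(\beta)\ \le\ 125\,B.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:lower} with $J=\iv1k$ and \eqref{eq:G}. The second is Lemma~\ref{lem:compare}. We construct a routing with $\|W\|_2\le250B/n$.

\emph{Step 1: the groups.} Let $q_0:=0$, $q_1:=100$ and $q_{l+1}:=q_l^2$ for $l\ge1$. Let $l^*\ge0$ be the largest index with $q_{l^*}\le n-1$. Partition $\iv1m$ into
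\[
J_l:=\{j: q_l<j\le q_{l+1}\}\quad(0\le l<l^*),\qquad J_{l^*}:=\{j:j>q_{l^*}\},
\]
and ignore empty groups. For $k=\max J_l$ we have $\min\{k,n-1\}\le q_{l+1}$, and so
\begin{equation}\label{eq:mass}
\beta_1+\dots+\beta_k\le B(1+\log q_{l+1})^2.
\end{equation}

\emph{Step 2: the first group.} Give all terms in $J_0$ the route with cut $p=\lfloor n/2\rfloor$ that is constant on each side of the cut. It satisfies $\|g\|^2=\frac{n}{p(n-p)}\le\frac9{2n}$. By \eqref{eq:mass}, their contribution to $W$ has norm at most $\frac9{4n}(1+\log100)^2B\le71B/n$.

\emph{Step 3: the other groups.} For $l\ge1$, route $J_l$ by Lemma~\ref{lem:pack} with $(q',q)=(q_{l-1},q_l)$. Call the resulting numbers $\kappa_l$ and $\tau_l$. We claim that
\begin{equation}\label{eq:kappa}
6\kappa_l\ge1+\log q_{l+1}.
\end{equation}
For $l=1$ this follows from $\kappa_1\ge\log100-1$. For $l\ge2$, write $t:=q_{l-1}\ge100$. Then
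\[
\kappa_l\ge\log\frac{t^2+1}{t+1}-\frac{\pi^2}8\ge\log t-\frac54,
\]
and $6\log t-\frac{15}2\ge1+4\log t$ because $\log t\ge\frac{17}4$. This proves \eqref{eq:kappa}.

Since the constants are sorted, $q_l\max_{j\in J_l}\beta_j\le\beta_1+\dots+\beta_{q_l}$. Hence \eqref{eq:mass} and \eqref{eq:kappa} give $\tau_l\le18\pi^2B/n\le178B/n$. The projections $\Pi_{q_{l-1},q_l}$ have mutually orthogonal ranges. So the joint contribution of all groups with $l\ge1$ also has norm at most $178B/n$. Adding Step 2 completes the proof.
\end{proof}

\section{Algorithm 1: Description and special cases}\label{sec:alg}

\subsection{Chebyshev routing}
When all frequencies are used, the vectors in \eqref{eq:v} have a closed form. It involves the zeros $\xi_i$ and the critical points $\eta_p$ of the $n$th Chebyshev polynomial. We use the notation of Algorithm~\ref{alg:cheb} and defer the computation to the appendix.

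\begin{lemma}\label{lem:cheb}
For $q'=0$ and $q=n-1$, the vectors $v_p$ in \eqref{eq:v} form an orthonormal basis of $\one^\perp$, and
\[
v_p(i)=\frac{\sin(p\pi/n)}{n(\eta_p-\xi_i)},\qquad \langle v_p,s_p\rangle=d_p,\qquad \sum_{p=1}^{n-1}d_p^2\ge\frac{n^2\Lambda_{n-1}^2}{\pi^2(n-1)}.
\]
\end{lemma}

Since $\xi_p>\eta_p>\xi_{p+1}$, the vector $v_p$ is negative up to the cut $p$ and positive after it. The routes $(p,v_p/d_p)$ therefore give nonnegative matrices $H$ and $K$. These are the weights in Algorithm~\ref{alg:cheb}. The variables $w_i^k$ always sum to zero, so only $n-1$ of them need to be stored.

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:cheb} is an averaged graph-based frugal splitting with $\|W\|_2=\omega$, and:
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:inclusion} has a solution, all sequences $(x_i^k)_k$ converge weakly to one and the same solution.
\item If $\beta_p$ is proportional to $d_p^2$, the bound on the step size satisfies
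\begin{equation}\label{eq:gammamax}
\frac{2n}{(n-1)\omega}\ \ge\ \frac{4n^3\Lambda_{n-1}^2}{\pi^2(n-1)^2\bar\beta}\ \ge\ \frac4{\pi^2}\cdot\frac{n\log^2n}{\bar\beta}.
\end{equation}
\item In the setting of (ii), take $\gamma=\frac n{(n-1)\omega}$, $\lambda=\frac n{2(n-1)}$ and $w_i^0=\frac{n+1-2i}{n-1}x^0$ with $x^0\in\cH$. Let $a_i^\star\in A_i(x^\star)$ and $u_p^\star=C_p(x^\star)$ have total sum zero. Then the elements $a_i^{k}\in A_i(x_i^{k})$ produced by the resolvents satisfy, for $k\ge1$,
\[
\Big\|\sum_{i=1}^na_i^k+\sum_{p=1}^{n-1}u_p^k\Big\|\le\frac1{\sqrt k}\Big(\frac{\pi^2\bar\beta}{\log^2n}\,\|x^0-x^\star\|+2\sqrt n\,\|\ba^\star+H\bu^\star\|\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:route} and Lemma~\ref{lem:cheb}, the eigenvalues of $W$ on $\one^\perp$ are $\beta_p/(2d_p^2)$, so $\|W\|_2=\omega$. Take \eqref{eq:complete} with $c=\frac{2n}{(n-1)\gamma}>\omega$ and $\theta=\frac{\lambda}{\gamma(c-\omega)}\in(0,1)$. The substitution $\bw=\gamma M\bz$, which is a multiple of an isometry, turns the iteration of \eqref{eq:T} into Algorithm~\ref{alg:cheb}.

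Item (i): By \cite[Proposition 4.14]{acgn25}, this holds for every frugal splitting satisfying \eqref{eq:LMI}.

Item (ii): Here $\omega=\bar\beta/(2\sum_pd_p^2)$. Apply Lemma~\ref{lem:cheb} and $\Lambda_{n-1}\ge\log n$.

Item (iii): Put $\delta_i:=\frac{n+1-2i}{n-1}$, so that $\delta\perp\one$ and $\|\delta\|^2\le n$. Summing the resolvent equations over $i$ gives
\[
\gamma\Big(\sum_ia_i^k+\sum_pu_p^k\Big)=\sum_i\delta_ix_i^k,
\]
and the right-hand side has norm at most $\sqrt n\,\|\Pi\bx^k\|$. The point $\bw^\star:=\delta x^\star+\gamma(\ba^\star+H\bu^\star)$ is fixed, and $\theta=\frac12$. For a firmly nonexpansive iteration, the squared increments are nonincreasing and sum to at most $\|\bw^0-\bw^\star\|^2$. Hence
\[
\lambda\|\Pi\bx^k\|=\|\bw^k-\bw^{k-1}\|\le\frac{\sqrt n\,\|x^0-x^\star\|+\gamma\|\ba^\star+H\bu^\star\|}{\sqrt k}.
\]
It remains to use $\lambda\ge\frac12$ and $2n/\gamma\le\pi^2\bar\beta/\log^2n$, which follows from \eqref{eq:gammamax}.
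\end{proof}

\subsection{Special cases}

\subsubsection{Davis--Yin}
For $n=2$ we have $d_1^2=\frac12$ and $\omega=\bar\beta$. Algorithm~\ref{alg:cheb} is then the Davis--Yin method with relaxation $\lambda/2$. Its conditions become $\gamma<4/\bar\beta$ and $\lambda/2<2-\gamma\bar\beta/2$, as in \cite{at22,bcln22}.

\subsubsection{Forward terms on edges}
Suppose that every forward term reads one resolvent and enters one other. This covers \cite{bcln22,amtt23,acl24} and \cite[Algorithm 2]{acgn25}. Then $\|g_j\|^2=2$ and $\Tr W=\bar\beta$. Taking traces in \eqref{eq:LMI} shows that the harmonic mean of the step sizes is less than $2n/\bar\beta$, for every graph and every split.

For $n=20$ and $n=100$, this limit is $40/\bar\beta$ and $200/\bar\beta$. With $\beta_p$ proportional to $d_p^2$, the first bound in \eqref{eq:gammamax} shows that Algorithm~\ref{alg:cheb} admits the common step sizes $110/\bar\beta$ and $1100/\bar\beta$, respectively.

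\subsubsection{Sparse couplings}
A gain of order $\log^2n$ does not require a dense matrix $L$. Let $\mathcal L$ be the Laplacian of a connected graph with average degree $\bar d$ and smallest nonzero eigenvalue $\lambda_1$. Use the routing and the split of Proposition~\ref{prop:alg}(ii). For $c>\omega$, the choice $S=(c/\lambda_1)\mathcal L$ and $MM^T=(c-\omega)\Pi$ satisfies \eqref{eq:LMI}. Letting $c\downarrow\omega$, we find that $\sum_i\gamma_i^{-1}$ tends to
\[
\frac{\bar d}{\lambda_1}\cdot\frac{n\omega}2\ \le\ \frac{\bar d}{\lambda_1}\cdot\frac{\pi^2\bar\beta}{4\log^2n}.
\]
Stars and bounded-degree expanders thus reach the optimal order.

Paths gain nothing. If only the entries $L_{p+1,p}$ are nonzero, testing \eqref{eq:LMI} at $s_p$ gives $L_{p+1,p}>\frac12\sum_{j:p_j=p}\beta_j$. Hence $\sum_i\gamma_i^{-1}>\bar\beta/2$ for every routing.

\section{Conclusions}

For a fixed sum of the constants $\beta_j$, splitting and routing the forward operator reduces $\|W\|_2$ by a factor of order $\log^2\min\{m,n-1\}$, and by no more. In dimension at least two, the same factor governs the harmonic mean step size of averaged graph-based methods. Our optimality statements concern these two quantities. We do not claim that Algorithm~\ref{alg:cheb} minimizes the number of iterations, and we have not tested it numerically. Its matrices $H$ and $K$ are dense, and it would be useful to know how much of the gain survives when each forward term may communicate with only a few resolvents. The additive constant next to $\log r$ in Theorem~\ref{thm:free} and the best constants in Theorem~\ref{thm:general} also remain to be determined.

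\appendix

\section{Missing proofs}

Throughout, let $\phi_f:=\frac{f\pi}{2n}\in(0,\frac\pi2)$. Summing the cosines in the definition of $c_f$ gives
\begin{equation}\label{eq:partial}
\langle c_f,s_p\rangle=\sqrt{\frac2n}\;\frac{\sin(2p\phi_f)}{2\sin\phi_f},\qquad p\in\iv0n.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
The $q\times q$ matrix with entries $\sqrt{2/(q+1)}\,\sin\frac{fl\pi}{q+1}$ is orthogonal. This proves the first claim. It also gives, for each $f\in\iv1q$,
\begin{equation}\label{eq:sines}
\sum_{l=1}^q\sin^2\frac{fl\pi}{q+1}=\frac{q+1}2,\qquad\sum_{l=1}^q\Big|\sin\frac{fl\pi}{q+1}\Big|\le\frac{q+1}{\sqrt2}.
\end{equation}

Let $\ell_f$ be the piecewise linear interpolant of $t\mapsto\sin(2t\phi_f)$ at the integers. Its error is at most $(2\phi_f)^2/8=\phi_f^2/2$. At the point $t_l:=nl/(q+1)$ we therefore have
\[
\Big|\ell_f(t_l)-\sin\frac{fl\pi}{q+1}\Big|\le\frac{\phi_f^2}{2}.
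\]
The maximum $d_l$ is at least the value at $t_l$ of the piecewise linear interpolant of $p\mapsto\langle v_l,s_p\rangle$. By \eqref{eq:partial}, this means
\[
d_l\ge\frac2{\sqrt{n(q+1)}}\sum_{f=q'+1}^q\sin\Big(\frac{fl\pi}{q+1}\Big)\frac{\ell_f(t_l)}{2\sin\phi_f}.
\]
Summing over $l$ and using \eqref{eq:sines}, we obtain
\begin{equation}\label{eq:sumd}
\sum_{l=1}^qd_l\ge\sqrt{\frac{q+1}n}\sum_{f=q'+1}^q\frac{1-\phi_f^2/\sqrt2}{2\sin\phi_f}.
\end{equation}

For $\phi\in(0,\frac\pi2]$ we have
\[
\frac{\phi}{\sin\phi}\Big(1-\frac{\phi^2}{\sqrt2}\Big)\ge1-\phi^2.
\]
Indeed, if $\phi^2\le\sqrt2$, this follows from $\phi\ge\sin\phi$. Otherwise $\phi/\sin\phi\le\frac\pi2$ shows that the left-hand side is at least $\frac\pi2(1-\phi^2/\sqrt2)\ge1.5-1.2\phi^2$. This is at least $1-\phi^2$, because $\phi^2\le2.5$.

Each summand in \eqref{eq:sumd} is thus at least $\frac1{2\phi_f}-\frac{\phi_f}2=\frac n{\pi f}-\frac{f\pi}{4n}$. Since $\sum_{f\le q}\frac{f\pi}{4n}\le\frac{\pi n}8$, we conclude that $\sum_ld_l\ge\sqrt{n(q+1)}\,\kappa/\pi$. The second claim follows by Cauchy--Schwarz.
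\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
The $v_p$ are obtained from the basis $c_1,\dots,c_{n-1}$ by an orthogonal matrix, so they form an orthonormal basis of $\one^\perp$. Fix $p$ and $i$, and put $s:=\frac{p\pi}n$, $t:=\frac{(2i-1)\pi}{2n}$ and
\[
E_f:=\sin(fs)\cos((f-1)t)-\sin((f-1)s)\cos(ft).
\]
The product formulas give $2(\cos s-\cos t)\sin(fs)\cos(ft)=E_{f+1}-E_f$. We have $E_1=\sin s$, and $E_n=0$ because $\sin(ns)=\cos(nt)=0$. Therefore
\[
v_p(i)=-\frac2n\sum_{f=1}^{n-1}\sin(fs)\cos(ft)=\frac{\sin s}{n(\eta_p-\xi_i)}.
\]
Summing over $i>p$ shows that $\langle v_p,s_p\rangle$ is the number $d_p$ of Algorithm~\ref{alg:cheb}. Finally, by \eqref{eq:partial} and \eqref{eq:sines},
\[
\sum_{p=1}^{n-1}d_p=\frac2n\sum_{f=1}^{n-1}\sum_{p=1}^{n-1}\frac{\sin^2(fp\pi/n)}{2\sin\phi_f}=\sum_{f=1}^{n-1}\frac1{2\sin\phi_f}\ge\frac n\pi\Lambda_{n-1},
\]
and Cauchy--Schwarz gives the bound on $\sum_pd_p^2$.
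\end{proof}

\end{document}
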